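# FALSE LIMITS OF KERNEL-TYPE ESTIMATORS FOR THE FIRST AND SECOND DERIVATIVES OF A PERIODIC POISSON INTENSITY FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite differences of a kernel estimator, with step tied to the bandwidth, consistently estimate the first two derivatives of a Poisson intensity with known period wherever these derivatives exist. We ask the converse question: if such an estimator converges at every point to a finite integrable function, must the limit be the derivative? We consider bounded symmetric probability kernels on $[-1,1]$, and intensities for which every point is a Lebesgue point. The answer is yes for all bandwidth sequences allowed by the consistency theorems in exactly one case, the first derivative with the uniform kernel. In every other case, a suitable bandwidth sequence and an arbitrarily small uniform perturbation of any smooth positive intensity produce any prescribed continuous periodic limit. For instance, a continuous periodic intensity can have estimated slope 1 everywhere. The converse does hold when the kernel is sufficiently regular and consecutive bandwidths are sufficiently close. An example for the first derivative shows that a bounded ratio of consecutive bandwidths is not enough.

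*Mathematics Subject Classification:* 60G55, 62G05, 62G20, 26A24.

*Keywords and Phrases:* periodic Poisson process, derivative estimation, converse to consistency, uniform kernel, positive definite function, uniqueness theorem.

## 1. Introduction

This paper concerns what can be concluded from the convergence of a derivative estimator. Let $N$ be a Poisson process on $[0,\infty)$ whose unknown intensity $\lambda$ is locally integrable and has a known period $\tau$. One realization of $N$ is seen on $[0,n]$. We extend $\lambda$ periodically to $\mathbf R$, and "periodic" always refers to the period $\tau$.

Mangku, Syamsuri and Herniwati [4] estimate $\lambda'$ and $\lambda''$ by differencing the kernel estimator of Helmers *et al.* [2]. They prove consistency at each point where the derivative exists. An observer sees only the estimator, however, and cannot check this hypothesis. If the estimator converges at every point, does its limit describe $\lambda$? As a test case, can the estimated slope of a periodic intensity tend to 1 at all times?

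Unless stated otherwise, we impose the Lebesgue point condition of [4] at every point:
$$\lim_{h\downarrow0}\frac1{2h}\int_{-h}^h|\lambda(s+x)-\lambda(s)|\,dx=0\qquad\text{for all }s\in\mathbf R.\tag{1.1}$$

The closest statistical result we know is that of Schuster [6], who deduces regularity of a distribution from *uniform* convergence of a kernel density estimator. Pointwise convergence leads instead to uniqueness theory. The classical theorems of Schwarz, de la Vallée Poussin, Rajchman and Verblunsky (see [8], Chapter IX), and the convexity theorem of Weil [7], concern particular kernels and a continuously varying scale. We borrow their method of proof, and our statement about the first derivative with the uniform kernel is essentially classical. Kozma and Olevskiĭ [3] construct a nonzero trigonometric series, with coefficients tending to zero, that converges to zero everywhere along a subsequence. We use their multiplicative scheme in Section 4.

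To our knowledge, the following are new: the characterization of the uniform kernel, the counterexamples with almost Lipschitz regularity or with prescribed bandwidths, and the converse for general regular kernels along discrete bandwidth sequences.

## 2. The estimators and the main results

A *kernel* is a bounded symmetric probability density $K$ that vanishes outside $[-1,1]$. It is *uniform* if it equals $U=\frac12\mathbf I_{[-1,1]}$ almost everywhere. The estimators of [2] and [4] are
$$\hat\lambda_{n,K}(s)=\frac{\tau}{nh_n}\sum_{k=0}^\infty\int_0^nK\Big(\frac{x-s-k\tau}{h_n}\Big)N(dx),$$
$$\hat\lambda^{(1)}_{n,K}(s)=\frac{\hat\lambda_{n,K}(s+h_n)-\hat\lambda_{n,K}(s-h_n)}{2h_n},$$
$$\hat\lambda^{(2)}_{n,K}(s)=\frac{\hat\lambda_{n,K}(s+2h_n)+\hat\lambda_{n,K}(s-2h_n)-2\hat\lambda_{n,K}(s)}{4h_n^2}.$$
Let $r\in\{1,2\}$. A positive nonincreasing sequence $(h_n)$ is *$r$-admissible* if $h_n\to0$ and $nh_n^{2r+1}\to\infty$. These are the bandwidth conditions of [4].

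We call $(K,(h_n))$ *$r$-faithful* if the following holds for every intensity satisfying (1.1). Whenever
$$\hat\lambda^{(r)}_{n,K}(s)\xrightarrow{p}g(s)\qquad\text{for every }s\in[0,\tau),\tag{2.1}$$
with $g$ finite and integrable, the function $\lambda^{(r-1)}$ exists and is locally absolutely continuous on $\mathbf R$, and $\lambda^{(r)}=g$ almost everywhere on $[0,\tau)$. In particular, faithfulness excludes the limit $g\equiv1$.

**Theorem 2.1. (Characterization of the uniform kernel)**

*The pair $(K,(h_n))$ is $r$-faithful for every $r$-admissible $(h_n)$ if and only if $r=1$ and $K$ is uniform.*

*In every other case more is true. Let $\lambda_0\in C^r$ be positive and periodic, let $g$ be continuous and periodic, and let $\varepsilon>0$. Let $\omega$ be positive and nondecreasing on $(0,\infty)$, with $\omega(t)/t\to\infty$ as $t\downarrow0$. Then there are an $r$-admissible $(h_n)$, a constant $C$ and a positive periodic $\lambda\in C^{r-1}$ such that*
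$$\|\lambda-\lambda_0\|_\infty<\varepsilon,\qquad|\lambda^{(r-1)}(x)-\lambda^{(r-1)}(y)|\le C\omega(|x-y|)\quad(x\ne y),\tag{2.2}$$
*and $\hat\lambda^{(r)}_{n,K}(s)\to g(s)$ in mean square for every $s\in[0,\tau)$.*

The regularity in (2.2) is optimal. If $\lambda^{(r-1)}$ is Lipschitz, then (3.3) and Lemma 3.1 below force $g=\lambda^{(r)}$ almost everywhere.

False limits disappear when the kernel is regular and the bandwidth decreases gradually.

**Theorem 2.2. (The converse for gradually decreasing bandwidths)**

(i) *Suppose that $K$ is Lipschitz on $\mathbf R$ and $K'$ has bounded variation. There is $q_K>1$ such that $(K,(h_n))$ is 1-faithful for every 1-admissible $(h_n)$ with $\limsup h_n/h_{n+1}<q_K$.*

(ii) *Suppose that $K$ has bounded variation. Then $(K,(h_n))$ is 2-faithful for every 2-admissible $(h_n)$ such that $h_n/h_{n+1}=1+O(|\log h_n|^{-\gamma})$ for some $\gamma>1$.*

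Both parts cover the Epanechnikov, triangular and biweight kernels with $h_n=cn^{-\alpha}$, $0<\alpha<1/(2r+1)$. Condition (1.1) cannot be dropped from (ii): Lemma 3.1 shows that a periodic step function has estimated second derivative 0 everywhere.

For the first derivative we can also prescribe bandwidths that fail.

**Theorem 2.3. (False limits on prescribed grids)**

*Let $b_j\downarrow0$, and let $(h_n)$ be a 1-admissible sequence with values in $\{b_j\}$. In each of the following cases there is a continuous positive periodic $\lambda$ such that $\hat\lambda^{(1)}_{n,K}(s)\to1$ in mean square for every $s\in[0,\tau)$.*

(i) *$K$ is not uniform and $b_{j+1}=O(b_j^2)$.*

(ii) *For some $a>0$ and $0<\delta<1/2$,*
$$K(x)=a-\frac{a^2x}3,\qquad K(1-x)=\frac{a^2x}3\qquad(0\le x\le\delta),\tag{2.3}$$
*and $\liminf b_j/b_{j+1}>Q_K$, where $Q_K$ is a finite constant depending only on $K$.*

For example, let $K$ be the symmetric piecewise linear kernel with values $1,\frac89,\frac19,0$ at $0,\frac13,\frac23,1$. It is unimodal and satisfies the kernel hypotheses of Theorems 2.2(i) and 2.3(ii). Obtain $h_n$ by rounding $n^{-1/7}$ down to an integer power of $q>1$. The resulting pair is 1-faithful for $q<q_K$ and is not 1-faithful for $q>Q_K$.

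We do not determine the exact boundary between the bandwidth conditions of Theorems 2.2 and 2.3.

## 3. Some technical lemmas

Put $\phi_1=K*U$ and $\phi_2=K*U*U$. These are even Lipschitz probability densities, and $\phi_r$ vanishes outside $[-r-1,r+1]$. Almost everywhere,
$$\phi_1'(x)=\frac{K(x+1)-K(x-1)}2,\qquad\phi_2''(x)=\frac{K(x+2)+K(x-2)-2K(x)}4.\tag{3.1}$$
Thus $\phi_1$ is nonincreasing on $[0,\infty)$. Since $\phi_2'(x)=\frac12(\phi_1(x+1)-\phi_1(x-1))$, the same holds for $\phi_2$, and $\phi_2\in C^1$.

With $r$ fixed, write $\phi=\phi_r$ and
$$B_hf(s)=\frac1h\int f(s-hv)\phi'(v)\,dv,\qquad A_hF(s)=\frac1{h^2}\int F(s-hv)\,\phi''(dv).$$
We use $A_h$ only when $\phi''$ is a bounded function, or when $r=1$ and $K$ is uniform. In the latter case
$$A_hF(s)=\frac{F(s+2h)+F(s-2h)-2F(s)}{4h^2}.\tag{3.2}$$
The operator $A_h$ annihilates affine functions. For locally absolutely continuous $F$ and $f$,
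$$A_hF=B_hF',\qquad B_hf(s)=\int f'(s-hv)\phi(v)\,dv.\tag{3.3}$$

The first lemma removes the randomness. The second provides the building blocks of the counterexamples. The third reduces faithfulness to a statement about convexity.

**Lemma 3.1. (Mean square approximation)**

*Let $\lambda$ satisfy (1.1) or be bounded, and let $(h_n)$ be $r$-admissible. Put $D_h=B_h$ if $r=1$ and $D_h=A_h$ if $r=2$. For every $s\in[0,\tau)$,*
$$\mathbf E\big(\hat\lambda^{(r)}_{n,K}(s)-D_{h_n}\lambda(s)\big)^2\to0.$$

**Proof:** Write $h=h_n$. The number $c_n(v)$ of integers $k\ge0$ with $s-hv+k\tau\in[0,n]$ is $n/\tau+O(1)$, uniformly for $|v|\le3$. When $6h<\tau$, the windows belonging to different $k$ are disjoint. By (3.1) and the moment formulas for Poisson integrals,
$$\mathbf E\hat\lambda^{(r)}_{n,K}(s)=\frac\tau{nh^r}\int\phi^{(r)}(v)\lambda(s-hv)c_n(v)\,dv,$$
$$Var\big(\hat\lambda^{(r)}_{n,K}(s)\big)=\frac{\tau^2}{n^2h^{2r+1}}\int\phi^{(r)}(v)^2\lambda(s-hv)c_n(v)\,dv.$$
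Either hypothesis on $\lambda$ gives $\int_{-3}^3\lambda(s-hv)\,dv=O(1)$. So the mean is $D_h\lambda(s)+O(1/(nh^r))$ and the variance is $O(1/(nh^{2r+1}))$. ∎

A *null cluster* for $\phi$ is a real distribution $\sigma$, with finite support and total mass 1, such that $\phi*\sigma$ is continuous and vanishes on $\operatorname{supp}\sigma$.

**Lemma 3.2. (Existence of null clusters)**

(i) *For every kernel, $\phi_2$ has a null cluster.*

(ii) *If $K$ is not uniform, $\phi_1$ has a null cluster that is a signed measure.*

(iii) *If (2.3) holds, this measure can be chosen so that $\phi_1*\sigma$ vanishes on a neighbourhood of $\operatorname{supp}\sigma$.*

**Proof:** (i) Choose $d>0$ with $\phi_2'(d)\ne0$, and put
$$\sigma=\tfrac12(\delta_0+\delta_d)+c(\delta_d'-\delta_0').$$
The function $\phi_2*\sigma$ is continuous. At both $0$ and $d$ it equals $\frac12(\phi_2(0)+\phi_2(d))-c\phi_2'(d)$. Choose $c$ to make this zero.

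(ii) The Fourier transform of $\phi_1$ is $\widehat K(\xi)\sin\xi/\xi$. If it is nonnegative, the real continuous function $\widehat K$ vanishes at every nonzero multiple of $\pi$, because $\sin\xi/\xi$ changes sign there. All nonconstant Fourier coefficients of $K$ on $[-1,1]$ then vanish, so $K$ is uniform. By Bochner's theorem, therefore, $\psi=2\phi_1$ is not positive definite. Note that $\psi(0)=1$, and that $\{\psi>0\}=(-R,R)$ for some $R>0$.

Let $m\ge2$ be the least integer for which some matrix $(\psi(x_i-x_l))$, with $x_1<\dots<x_m$, is not strictly positive definite. For such points put $\Gamma(t)=(\psi(tx_i-tx_l))$, $t\ge1$. This is the identity matrix for large $t$. Let $t_0$ be the largest $t$ at which it is not strictly positive definite. Then $\det\Gamma(t_0)=0$, whereas the leading minor of order $m-1$ is positive by minimality. Hence the vector $u=\Gamma(t)^{-1}e_m$, where $e_m$ is the last coordinate vector, satisfies $u_m\to+\infty$ as $t\downarrow t_0$.

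A null vector of $\Gamma(t_0)$ might have sum zero, so we attach two more points. For $\theta\in\{0,\frac12\}$, fix $d_\theta>0$ with $\psi(d_\theta)=\theta$. For $t$ slightly above $t_0$, put $\eta=\sqrt{(1-\theta^2)/u_m}$, choose $y>tx_m$ with $\psi(y-tx_m)=\eta$, and put $z=y+d_\theta$.

As $t\downarrow t_0$ we have $y-tx_m\to R$. We can therefore fix one $t$ such that $y-tx_{m-1}>R$ and $z-tx_m>R$ for both values of $\theta$. Define
$$\sigma_\theta=\delta_y-\theta\delta_z-\eta\sum_{i=1}^mu_i\delta_{tx_i}.$$
The values of $\psi*\sigma_\theta$ at $tx_i$, $y$ and $z$ are, respectively,
$$\eta\,(e_m-\Gamma(t)u)_i=0,\qquad1-\theta^2-\eta^2u_m=0,\qquad\theta-\theta=0.$$
The mass of $\sigma_\theta$ is $1-\theta-S\sqrt{1-\theta^2}$, where $S=\sum_iu_i/\sqrt{u_m}$. It vanishes for $\theta=0$ only if $S=1$, and for $\theta=\frac12$ only if $S=1/\sqrt3$. So one of the two measures can be normalized to have mass 1.

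(iii) Put $p(x)=\frac12-a^2x^2/12$ and $d=1+3/a$. Since $\phi_1(0)=\frac12$ and $\phi_1(1)=\frac14$, integration of (3.1) gives
$$\phi_1(x)=p(x)\quad(|x|\le\delta),\qquad\phi_1(x)=-p(x-d)\quad(1\le x\le1+\delta).$$
Let $I_0=(0,\delta/2)$ and $I_1=(1+\delta/2,1+\delta)$. Lagrange interpolation gives signed measures $\sigma_0,\sigma_1$, carried by three points of $I_0,I_1$ respectively, such that $\int P\,d\sigma_0=P(0)$ and $\int P\,d\sigma_1=P(d)$ for all polynomials $P$ of degree at most two.

The function $\phi_1*(\sigma_0+\sigma_1)$ equals $p(x)-p(-x)=0$ on $I_0$, and $p(x-d)-p(x-d)=0$ on $I_1$. Take $\sigma=\frac12(\sigma_0+\sigma_1)$. ∎

Let $\mathcal F_1$ be the class of differentiable functions on $\mathbf R$. Let $\mathcal F_2$ be the class of finite, locally integrable functions for which every point is a Lebesgue point. The next proof is de la Vallée Poussin's argument.

**Lemma 3.3. (From convexity to faithfulness)**

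*Let $(h_n)$ be $r$-admissible. Suppose that every $F\in\mathcal F_r$ satisfying*
$$\liminf_{n\to\infty}A_{h_n}F(s)>0\qquad\text{for all }s\in\mathbf R\tag{3.4}$$
*is convex. Then $(K,(h_n))$ is $r$-faithful.*

**Proof:** Assume (2.1), and extend $g$ periodically. Put $F(x)=\int_0^x\lambda$ if $r=1$, and $F=\lambda$ if $r=2$. Then $F\in\mathcal F_r$ by (1.1), and $A_{h_n}F\to g$ everywhere by Lemma 3.1 and (3.3).

Let $\varepsilon>0$. The Vitali–Carathéodory theorem ([5], Chapter 2), applied on the circle, gives a periodic upper semicontinuous function $w$, bounded above, with $w\le g$ everywhere and $\int_0^\tau(g-w)<\varepsilon$. After subtracting a small constant we may assume $w<g$.

Let $V$ be a second primitive of $w$. Since $\phi\ge0$, (3.3) gives
$$\limsup_n A_{h_n}V(s)\le w(s)<g(s).$$
Thus $F-V$ satisfies (3.4) and is convex, so $F''\ge w$ as distributions. Letting $\varepsilon\downarrow0$ gives $F''\ge g$. The same argument for $-F$ gives $F''=g$.

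Hence $\lambda$ agrees almost everywhere with an $r$-fold primitive of $g$. By (1.1), it agrees with it everywhere. ∎

We shall also use the following elementary fact.

**(M)** If $F$ is finite and upper semicontinuous on an open interval and is not convex there, then $F$ minus some affine function has a local maximum in that interval.

To see this, subtract a chord that $F$ exceeds somewhere, and maximize between its endpoints.

## 4. Proof of Theorem 2.1

Suppose first that $r=1$ and $K$ is uniform. At a local maximum, (3.2) is nonpositive for all small $h$. So (M) and Lemma 3.3 give faithfulness for every 1-admissible sequence.

In all other cases $\phi$ has a null cluster, by Lemma 3.2. We pass from the cluster to an intensity through two lemmas.

**Lemma 4.1. (A periodic multiplier)**

*If $\phi$ has a null cluster, then for every $\eta>0$ there is a smooth function $W$, periodic with some period and of mean 1, such that $|\phi*W|\le\eta$ on $\operatorname{supp}W$.*

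**Proof:** Let $\sigma$ be the cluster, and fix $L>\operatorname{diam}(\operatorname{supp}\sigma)+5$. Let $\chi$ be a smooth probability density supported in $[-\delta,\delta]$, where $\delta<1$. Put
$$W=L\sum_{k\in\mathbf Z}(\sigma*\chi)(\cdot-kL).$$
Within distance $\delta$ of $\operatorname{supp}\sigma$ we have $\phi*W=L(\phi*\sigma)*\chi$. Since $\phi*\sigma$ is continuous and vanishes on $\operatorname{supp}\sigma$, this is at most $\eta$ in absolute value when $\delta$ is small. ∎

The next construction follows the scheme of [3], Section 2. We add control of the modulus of continuity.

**Lemma 4.2. (A rise that is not detected)**

*Suppose that $\phi$ has a null cluster. Let $\ell>0$, and let $\omega$ be as in Theorem 2.1. There are numbers $1=b_0>b_1>\cdots$ tending to 0 and a continuous $f$ such that:*

- *$f=0$ on $(-\infty,0]$, $f=1$ on $[\ell,\infty)$, and $|f|\le2$;*
- *$|f(x)-f(y)|\le C\omega(|x-y|)$ for some $C$ and all $x\ne y$;*
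- *$B_{b_j}f(s)\to0$ for every $s\in\mathbf R$.*

**Proof:** Let $T_0$ be a smooth probability density supported in $(0,\ell)$. Given $T_{j-1}$ and $b_{j-1}$, take $W_j$ from Lemma 4.1 with $\eta=2^{-j}/(1+\|T_{j-1}\|_\infty)$. For $0<b\le1$ put
$$T_j(x)=T_{j-1}(x)W_j(x/b),\qquad d_j(x)=\int_{-\infty}^x(T_j-T_{j-1}).$$
There is a constant $C_j$, independent of $b$, such that
$$\|d_j'\|_\infty\le C_j,\qquad\|d_j\|_\infty\le C_jb,\tag{4.1}$$
$$\Big|\int T_j(s-bv)\phi(v)\,dv-T_{j-1}(s)(\phi*W_j)(s/b)\Big|\le C_jb\qquad(s\in\mathbf R).\tag{4.2}$$
The second bound in (4.1) follows by integration by parts, since $W_j-1$ has a bounded primitive. The bound (4.2) holds because $T_{j-1}$ is Lipschitz.

Fix $b=b_j\le b_{j-1}/2$ so small that
$$C_jb_j\le2^{-j-2}b_{j-1},\qquad2C_jt\le2^{-j}\omega(t)\quad(0<t\le b_j).$$
The functions $f_j(x)=\int_{-\infty}^xT_j$ then converge uniformly to a function $f$, and
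$$\|f-f_j\|_\infty\le2^{-j-2}b_j\qquad(j\ge0).\tag{4.3}$$
Moreover,
$$|d_j(x)-d_j(y)|\le2C_j\min(|x-y|,b_j)\le2^{-j}\omega(|x-y|).$$
Since $f_0$ is bounded and Lipschitz, $f$ has the required modulus of continuity.

If $s\notin\operatorname{supp}T_j$ for some $j$, then $f$ is constant near $s$, and $B_hf(s)=0$ for small $h$. Otherwise $s/b_j\in\operatorname{supp}W_j$ for all $j\ge1$. In that case (3.3), (4.2) and (4.3) give
$$|B_{b_j}f(s)|\le2^{-j}+2^{-j-2}+2^{-j-2}\|\phi'\|_1\to0.$$

Finally, $f$ vanishes on $(-\infty,0]$ and is constant on $[\ell,\infty)$. By (4.3), $f(\ell)\ge3/4$ and $|f|\le5/4$. Replace $f$ by $f/f(\ell)$. ∎

We now construct the intensity. Put $G(x)=\int_0^xg$ and $H=\lambda_0^{(r-1)}-G$, so that $H'$ is continuous and periodic. Take $f$ and $(b_j)$ from Lemma 4.2 with $\ell=\tau/m$, where $m$ is a large integer. For $k\in\mathbf Z$ and $k\ell\le x\le(k+1)\ell$, define
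$$p(x)=G(x)+H(k\ell)+\big(H(k\ell+\ell)-H(k\ell)\big)f(x-k\ell).$$
The function $p$ is continuous and periodic, its modulus of continuity is $O(\omega)$, and
$$\|p-\lambda_0^{(r-1)}\|_\infty\le3\ell\|H'\|_\infty.$$
Locally, $p-G$ is a constant plus a finite linear combination of translates of $f$. Therefore $B_{b_j}(p-G)\to0$ everywhere, and (3.3) gives $B_{b_j}p\to g$ everywhere.

If $r=1$, put $\lambda=p$. If $r=2$, put $\lambda(x)=\lambda_0(0)+\int_0^x(p-\bar p)$, where $\bar p$ is the mean of $p$. In the second case $\|\lambda-\lambda_0\|_\infty\le6\tau\ell\|H'\|_\infty$. In both cases $\lambda$ is periodic and $D_h\lambda=B_hp$. For large $m$, it is positive and satisfies (2.2).

Let $h_n$ be the smallest $b_j$ with $b_j\ge n^{-1/6}$. This sequence is $r$-admissible, and Lemma 3.1 gives the asserted convergence. The choice $g\equiv1$ shows that faithfulness fails. ∎

## 5. Proof of Theorem 2.2

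We verify the hypothesis of Lemma 3.3. As in Rajchman's treatment of Abel summation, we integrate over the scale. Here only the scales $h_n$ are available, so the resulting discretization error must be controlled.

Let $r=1$ in case (i) and $r=2$ in case (ii), and put $\beta=2-r$. Constants $C,C_0$ in this section depend only on $K$ and $r$. By (3.1), $\kappa=\phi''$ is an even function of bounded variation. The function
$$\rho(v)=-\phi'(v)/v$$
is even, bounded and nonnegative, and has positive integral. (The same relation between two kernels occurs in the mean shift method [1].) Define
$$M_hF(s)=\int F(s+hv)\rho(v)\,dv,$$
$$\Delta(t)=\sup_{n:\,h_n\le t}\Big(\frac{h_n}{h_{n+1}}-1\Big),\qquad e(t)=\sum_{i=0}^\infty2^{-i\beta}\Delta(2^{-i}t).$$
The function $e$ is nondecreasing. In case (i), $e(t)\le2(q_K-1)$ for small $t$, where $q_K$ will be fixed below. In case (ii), $\Delta(t)=O(|\log t|^{-\gamma})$ with $\gamma>1$, so $e(t)\to0$ as $t\downarrow0$.

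**Lemma 5.1. (Summation over the bandwidths)**

*Let $F\in\mathcal F_r$, and suppose that $A_{h_n}F(s)\ge0$ for all $n\ge m$. Then*
$$F(s)\int\rho\le M_{h_m}F(s)+Ce(h_m)h_m^\beta\sup_{0<t\le3h_m}\frac1{t^{1+\beta}}\int_{-t}^t|F(s+x)|\,dx.\tag{5.1}$$

**Proof:** Put $n_0=m$, and let $n_{i+1}$ be the first index $n$ with $h_n\le h_{n_i}/2$. Write $H_i=h_{n_i}$, so that $H_i\le2^{-i}h_m$. For $n_i\le n<n_{i+1}$,
$$0\le w_n:=\int_{h_{n+1}}^{h_n}\frac{dh}{h^2}\le\frac{2\Delta(H_i)}{H_i}.$$
For $x\ne0$, the function $h\mapsto h^{-1}\rho(x/h)$ is locally absolutely continuous, with derivative $h^{-2}\kappa(x/h)$. Integrate this derivative over $[H_{i+1},H_i]$, and replace $\kappa(x/h)$ by $\kappa(x/h_n)$ on each $[h_{n+1},h_n]$. The oscillations on these intervals add up to at most the total variation of $\kappa$. Hence
$$\Big|\frac{\rho(x/H_i)}{H_i}-\frac{\rho(x/H_{i+1})}{H_{i+1}}-\sum_{n_i\le n<n_{i+1}}w_n\kappa(x/h_n)\Big|\le C\frac{\Delta(H_i)}{H_i}\mathbf I(|x|\le3H_i).$$
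Since $\int F(s+x)\kappa(x/h_n)\,dx=h_n^3A_{h_n}F(s)\ge0$, it follows that
$$M_{H_{i+1}}F(s)\le M_{H_i}F(s)+C\frac{\Delta(H_i)}{H_i}\int_{-3H_i}^{3H_i}|F(s+x)|\,dx.$$
Sum over $i$. As $s$ is a Lebesgue point, $M_{H_i}F(s)\to F(s)\int\rho$, and we obtain (5.1). ∎

**Lemma 5.2. (Maximum principle)**

*In case (ii), and in case (i) with a suitable $q_K>1$, no $F\in\mathcal F_r$ satisfying (3.4) has a local maximum.*

**Proof:** Suppose that $s$ is a local maximum. Then $Z(x)=F(s)-F(s+x)$ is nonnegative near 0. For small $u$ put
$$S(u)=\sup_{0<t\le u}\frac1{t^{1+\beta}}\int_{-t}^tZ(x)\,dx.$$
This is finite, by differentiability in case (i) and by the Lebesgue point property in case (ii). Lemma 5.1, applied to $F-F(s)$, gives for all large $m$
$$M_{h_m}Z(0)\le Ce(h_m)h_m^\beta S(3h_m).\tag{5.2}$$

The function $\rho$ is continuous on $(0,\infty)$ and not identically zero. Choose $a\in(0,3)$ and $\theta>1$ such that it has a positive minimum on $[a,a\theta^2]$. We require $q_K\le\theta$, so that in both cases $h_n/h_{n+1}\le\theta$ eventually.

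For each small $t$ there is then an $m$ with $t/\theta\le ah_m\le t$. Thus $[t,\theta t]\subset[ah_m,a\theta^2h_m]$. With $L=3/a>1$, (5.2) gives
$$\int_{t\le|x|\le\theta t}Z(x)\,dx\le Ch_mM_{h_m}Z(0)\le Ce(Lt)\,t^{1+\beta}S(Lt).$$
Summing over $t=u\theta^{-k}$, $k\ge1$, and using the monotonicity of $e$ and $S$, we obtain
$$S(u)\le C_0e(Lu)S(Lu)\qquad\text{for small }u.$$

Fix $q_K\in(1,\theta]$ with $2C_0(q_K-1)\le L^{-3}$. In both cases $S(u)\le L^{-3}S(Lu)$ for small $u$. Iteration gives $S(u)=O(u^3)$. Consequently
$$|A_hF(s)|\le\frac{\|\kappa\|_\infty}{h^3}\int_{-3h}^{3h}Z(x)\,dx=O(h^{1+\beta}),$$
which contradicts (3.4). ∎

**Lemma 5.3. (Convexity)**

*Under the same conditions, every $F\in\mathcal F_r$ satisfying (3.4) is convex.*

**Proof:** By (M) and Lemma 5.2, $F$ is convex on every open interval on which it is upper semicontinuous. This settles case (i).

In case (ii), let $P$ be the closed set of points having no neighbourhood on which $F$ is convex. Suppose that $P$ is not empty. It is covered by the closed sets
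$$E_k=\Big\{s\in P:\ A_{h_n}F(s)\ge0\text{ for }n\ge k,\quad\int_{-t}^t|F(s+x)|\,dx\le kt\text{ for }0<t\le1\Big\}.$$
Baire's theorem gives an index $k$ and an open interval $J$ with $\emptyset\ne J\cap P\subset E_k$. By Lemma 5.1, for all large $m$,
$$F(s)\int\rho\le M_{h_m}F(s)+Cke(h_m)\qquad(s\in E_k).$$
The right side is continuous in $s$ and tends to the left side as $m\to\infty$. So the restriction of $F$ to $E_k$ is an infimum of continuous functions, and is upper semicontinuous.

On each component of $\mathbf R\setminus P$, the function $F$ is convex. At a finite endpoint of the component, its one-sided limit exists in $(-\infty,\infty]$. This limit equals the value of $F$ there, because the endpoint is a Lebesgue point. In particular, $F\le\max(F(x),F(y))$ on each bounded component $(x,y)$.

Let $s\in J\cap P$. If $s$ is the left endpoint of a component, $F$ is right continuous at $s$. Otherwise, points just to the right of $s$ lie in $J\cap P$, or in components whose two endpoints are in $J\cap P$ and close to $s$. In either case $\limsup_{x\downarrow s}F(x)\le F(s)$. The same holds from the left.

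Thus $F$ is upper semicontinuous on $J$, and hence convex on $J$. This contradicts $J\cap P\ne\emptyset$. ∎

Lemmas 3.3 and 5.3 together prove Theorem 2.2. ∎

## 6. Proof of Theorem 2.3

Here $\phi=\phi_1$. The theorem reduces to the following lemma.

**Lemma 6.1. (An undetected rise on a given grid)**

*In either case of Theorem 2.3, there is a continuous $f$ with $f=0$ on $(-\infty,0]$, $f=1$ on $[\tau,\infty)$, and $B_{b_j}f(s)\to0$ for every $s$.*

Indeed, put $\lambda(x)=c+x-\tau f(x)$ on $[0,\tau]$, with $c$ large, and extend it periodically. This intensity is continuous and positive. Locally, $\lambda(x)-x$ is a constant plus a finite linear combination of translates of $f$. Hence $B_{h_n}\lambda\to1$ everywhere, and Lemma 3.1 applies.

**Proof:** Take $\sigma$ from Lemma 3.2(ii) in case (i), and from Lemma 3.2(iii) in case (ii). Averaging widely separated translates preserves the stated properties. We may therefore assume that
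$$\sigma=\sum_{i=1}^mc_i\delta_{x_i},\qquad0=x_1<\dots<x_m=d,\qquad|c_i|\le\tfrac12,\qquad\sum_ic_i=1.$$
Put $\Psi=\phi*\sigma$. Choose $\eta>0$ such that the $x_i$ are at least $2\eta$ apart. In case (ii), require also that $\Psi=0$ within distance $\eta$ of each $x_i$.

Set $Q_K=2(d+1)/\eta$, which exceeds 2, and $t_j=d\sum_{k>j}b_k$. After discarding finitely many terms, we have $b_j\ge Q_Kb_{j+1}$ for all $j\ge1$, and $t_0\le\tau$. Then
$$t_j\le2db_{j+1},\qquad t_j+2b_{j+1}\le\eta b_j\qquad(j\ge1).\tag{6.1}$$

Consider the uniformly bounded sequences $(f_j)_{j\ge0}$ of continuous functions with $f_j=0$ on $(-\infty,0]$ and $f_j=1$ on $[t_j,\infty)$. They form a complete space under the supremum metric. Since $t_{j-1}=db_j+t_j$, the right sides of the equations
$$f_{j-1}(x)=\sum_ic_if_j(x-b_jx_i)\qquad(j\ge1)\tag{6.2}$$
define a map of this space into itself. For each $j$ the intervals $b_jx_i+[0,t_j]$ are disjoint, so the map is a contraction with constant $1/2$. Let $(f_j)$ be its fixed point, and put $f=f_0$.

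Iteration of (6.2) gives
$$f=\sum_{y\in Y_j}c_{j,y}f_j(\cdot-y),\qquad Y_j=\Big\{\sum_{k=1}^jb_kx_{i_k}:1\le i_k\le m\Big\},\qquad|c_{j,y}|\le2^{-j}.\tag{6.3}$$
Two points of $Y_j$ whose indices first differ at position $k$ are at distance at least $2\eta b_k-t_k\ge\eta b_j$. The function $f$ is locally constant outside the compact set $P_j=Y_j+[0,t_j]$. It remains to treat points $s$ that belong to every $P_j$.

Fix $j\ge2$, put $b=b_j$, and write
$$s=y+x,\qquad y\in Y_{j-1},\qquad x\in bx_i+[0,t_j].$$
Use (6.3) at level $j-1$. By (6.1) and the separation of $Y_{j-1}$, all terms except the one indexed by $y$ are constant on $[s-2b,s+2b]$. Hence $B_bf(s)=c_{j-1,y}B_bf_{j-1}(x)$. By (6.2),
$$
\begin{aligned}
B_bf_{j-1}(x)&=\frac1{b^2}\int f_j(v)\Psi'\Big(\frac{x-v}b\Big)dv\\
&=\frac1b\Psi\Big(\frac{x-t_j}b\Big)+\frac1{b^2}\int_0^{t_j}f_j(v)\Psi'\Big(\frac{x-v}b\Big)dv.
\end{aligned}
$$
In the last line, every argument of $\Psi$ and $\Psi'$ lies within $t_j/b<\eta$ of $x_i$.

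In case (ii) the expression is therefore zero. In case (i), $\Psi$ is Lipschitz and $\Psi(x_i)=0$, so the expression is
$$O(t_j/b_j^2)=O(b_{j+1}/b_j^2)=O(1).$$
In both cases $B_{b_j}f(s)=O(2^{-j})$, which tends to zero. ∎
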